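# BEYOND REDUCTION PAIRS: A ONE-SWAP PROOF OF MECHANISM-AWARE SHUFFLE ACCOUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For shuffled prompt privatization, the accountant of Anonymous (2026) turns per-token likelihood-ratio moments into an end-to-end privacy guarantee. Its proof, like earlier clone and blanket analyses, reduces the two neighboring executions to an auxiliary pair of experiments. We prove the same theorem, with the same hypotheses and bounds, without this reduction. We run the mechanism on one dataset and express its neighbor by an importance weight. Swapping two reports shows that the weight can be averaged over all reports that survive rejection sampling. This identity yields the amplified moment bound, the unamplified moment bound, and the cutoff of the tail integral together. The complete proof takes about one page and invokes no earlier privacy result. The same swap also gives a second-moment bound that needs no overlap assumption.

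## 1 INTRODUCTION

In the shuffle model, users randomize their inputs locally and a server receives the reports in random order. When the reports are token sequences, their distribution is too large to enumerate. Anonymous (2026) addresses this with an accountant whose inputs are per-token moment bounds, the batch size, and an overlap coefficient. The main theorem of that paper, Theorem 6.1, states that the accountant is valid.

Existing proofs of such bounds proceed by reduction (Balle et al., 2019; Feldman et al., 2021; Girgis et al., 2021). They split each unchanged user's distribution into a common part and a residual. They then compare the two real executions with two idealized ones, in which the target hides among identically distributed reports.

This route creates two obligations. First, **the reduction must be justified.** A single post-processing map has to reproduce both real outputs from the idealized ones, or an equivalent argument has to reveal and then discard the residual reports. Second, **the idealized pair must be analyzed.** Its likelihood ratio has to be derived from a mixture over the target's position.

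We remove both obligations by working with one execution. Let $Y_1,\dots,Y_n$ be its reports, $Z$ the shuffled batch, and $r$ the local likelihood ratio of the target, user 1. The shuffled likelihood ratio satisfies

$$R=\mathbb E[r(Y_1)\mid Z]=\mathbb E\Big[\frac1{|C|}\sum_{j\in C}r(Y_j)\,\Big|\,Z\Big],$$

where $C$ indexes the reports that a rejection sampler accepts as draws from the target's distribution. The second equality holds because $Z$ cannot detect a swap of two accepted reports.

This paper makes two contributions:

- **A direct proof at full strength.** We derive Theorem 6.1 of Anonymous (2026) from this identity (Appendix A). The proof includes the bounded-range estimate and the cutoff $1/\gamma$, which that paper uses without derivation.
- **Amplification without overlap.** The swap remains useful when there is almost no common part to split off. It gives an $O(1/n)$ second-moment bound from local second moments alone (Appendix B).

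## 2 RELATED WORK

### 2.1 Privacy Amplification by Shuffling

The privacy blanket (Balle et al., 2019) and the clone technique (Feldman et al., 2021) hide the target among a binomial number of reports from a common distribution. The closest earlier result is Theorem 4 of Girgis et al. (2021), which is the moment reduction used by Anonymous (2026) with $\gamma=e^{-\epsilon_0}$. Su et al. (2026) unify decomposition arguments in terms of reduction pairs, and Takagi & Liew (2026) analyze the blanket bound beyond pure local privacy. Our accepted reports have the same law as the clones of Girgis et al., so the binomial count is inherited from this line of work. Our contribution is to use the accepted reports to average a weight, which makes the reduction unnecessary.

A separate line studies the shuffled distributions directly. For binary inputs, Shvets (2026, Lemma 4.2) records the standard identity $R=\mathbb E[r(Y_1)\mid Z]$ and expands it asymptotically. Han & Niles-Weed (2024) use matrix permanents to bound the squared total variation between neighboring shuffles by $O(1/n)$ when local $\chi^2$ divergences are bounded.

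### 2.2 Moment Accounting and Symmetrization

Multiplying conditional moment bounds and applying Markov's inequality are the standard steps of moment accounting (Abadi et al., 2016; Mironov, 2017). Two-point extremality for bounded-range mechanisms appears in Dong et al. (2020) and, for Rényi divergence, in Harrison & Manurangsi (2025). Feldman & Shenfeld (2025) compute exact integer moments of an average of likelihood ratios. We reprove what we need of these facts and claim no novelty for them.

Our other tools are classical: rejection sampling (von Neumann, 1951), and the fact that an antisymmetric function of an exchangeable pair has mean zero (Stein, 1986). Restoring exchangeability through likelihood-ratio weights, as in Appendix B, is also used in conformal prediction (Tibshirani et al., 2019).

## 3 PRELIMINARIES

### 3.1 Differential Privacy

Fix a neighbor relation $x\sim x'$ on a set $\mathcal X$ of prompts. Datasets $X,X'\in\mathcal X^n$ are neighbors if they agree except in one position, where they hold neighboring prompts.

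**Definition 3.1** (Differential Privacy)**.** A mechanism with output laws $\widetilde P_X$ is $(\epsilon,\delta)$-DP if $\widetilde P_X(O)\le e^\epsilon\widetilde P_{X'}(O)+\delta$ for all $X\sim X'$ and all events $O$.

### 3.2 Shuffled Prompt Privatization

A privatizer $\mathcal M$ maps a prompt $x$ to a token sequence with law

$$P_x(y_{1:T})=\prod_{t=1}^T p_{x,t}(y_t\mid y_{<t}).\tag{1}$$

We write mass functions throughout. The arguments apply unchanged to densities, with pointwise statements read almost everywhere. The laws $P_x$ are assumed to share a support $\mathcal Y$. The overlap coefficient and the local moments are

$$\gamma=\inf_{x,\tilde x\in\mathcal X}\ \inf_{y\in\mathcal Y}\frac{P_x(y)}{P_{\tilde x}(y)},\qquad M_k(x,x')=\mathbb E_{Y\sim P_{x'}}\Big[\Big(\frac{P_x(Y)}{P_{x'}(Y)}\Big)^k\Big].$$

The shuffled mechanism $\mathcal S_n$ privatizes $n$ prompts independently and releases the reports in uniformly random order. Writing $\widetilde P_X$ for its output law, set

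$$L_\alpha^{\rm shuf}=\sup_{X\sim X'}\log\mathbb E_{Z\sim\widetilde P_{X'}}\Big[\Big(\frac{\widetilde P_X(Z)}{\widetilde P_{X'}(Z)}\Big)^\alpha\Big].$$

## 4 MECHANISM-AWARE SHUFFLING BOUND

This section restates the quantities computed by Algorithms 2 and 3 of Anonymous (2026), starting from the final output.

### 4.1 Integrated Moment-Tail Conversion

Given $\delta\ge0$ and an integer $\alpha_{\max}\ge2$, the accountant returns

$$\epsilon_{\rm int}(\delta)=\inf\{\epsilon\in[0,\log(1/\gamma)]:\delta_{\rm int}(\epsilon)\le\delta\},\qquad \delta_{\rm int}(\epsilon)=\int_{e^\epsilon}^{1/\gamma}\min_{1\le\alpha\le\alpha_{\max}}e^{\overline L_\alpha^{\rm shuf}}s^{-\alpha}\,ds.$$

The minimum is over integers, and $\overline L_1^{\rm shuf}=0$. Algorithm 2 evaluates the same integral in the variable $\log s$.

### 4.2 Shuffled Moments

For $\alpha\ge2$, the accountant sets $\overline L_\alpha^{\rm shuf}=\log\min\{\overline M_\alpha,V_\alpha\}$, where

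$$V_\alpha=\sum_{m=1}^n\binom{n-1}{m-1}\gamma^{m-1}(1-\gamma)^{n-m}\,\frac{\alpha!}{m^\alpha}[z^\alpha]F_\alpha(z)^m,\qquad F_\alpha(z)=\sum_{k=0}^\alpha\frac{\overline M_k}{k!}z^k.$$

Here $[z^\alpha]$ extracts the coefficient of $z^\alpha$.

### 4.3 Local Moments

The local bounds are $\overline M_0=\overline M_1=1$ and $\overline M_k=\prod_{t=1}^TA_{k,t}$ for $k\ge2$.

**Token replacement.** When $p_{x,t}(y\mid h)=K_t(y\mid x_t)$ for every history $h$,

$$A_{k,t}=\sup_{x\sim x'}\sum_yK_t(y\mid x_t)^kK_t(y\mid x_t')^{1-k}.$$

**Autoregressive generation.** Let $B_t$ bound the width of the range of $y\mapsto\log\big(p_{x,t}(y\mid h)/p_{x',t}(y\mid h)\big)$, for all $x\sim x'$ and all histories $h$ that can occur. Then $A_{k,t}=\psi_k(B_t)$, where $\psi_k(0)=1$ and, for $B>0$,

$$\psi_k(B)=\max_{0\le u\le B}\Big[\frac{e^u-1}{e^B-1}e^{k(B-u)}+\frac{e^B-e^u}{e^B-1}e^{-ku}\Big].\tag{2}$$

## 5 THEORETICAL ANALYSIS

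### 5.1 Privacy Guarantee

The following is the theorem we reprove.

**Theorem 5.1** (Validity of the Accountant; Anonymous, 2026, Theorem 6.1)**.** *Let $\mathcal M$ factorize as in equation 1, with common support and overlap $\gamma>0$. For every $n\ge1$:*

1. *$M_k(x,x')\le\overline M_k$ for all $x\sim x'$ and all integers $k\ge0$;*
2. *$L_\alpha^{\rm shuf}\le\overline L_\alpha^{\rm shuf}$ for $\alpha=2,\dots,\alpha_{\max}$;*
3. *$\mathcal S_n$ is $(\epsilon_{\rm int}(\delta),\delta)$-DP.*

The proof in Appendix A also covers batches padded with pseudo prompts.

**Corollary 5.2** (Pseudo Prompts; Anonymous, 2026, Corollary 6.2)**.** *Add to $n_r$ private prompts $n_p$ prompts drawn i.i.d. from a fixed law $\Pi$ on $\mathcal X$, privatize all of them independently, and shuffle. Then Theorem 5.1 holds with $n=n_r+n_p$.*

### 5.2 Comparison with Existing Proofs

The only part of the theorem specific to shuffling is the bound $V_\alpha$. Table 1 lists what each approach needs in order to reach it and to combine it with the remaining bounds.

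**Table 1: Steps in the two approaches.**

| Step | Proof by reduction | Appendix A |
|---|---|---|
| Use of overlap | Mixture with residual laws | One acceptance probability |
| Auxiliary pair of experiments | One for each clone count | None |
| Link to the real outputs | Post-processing map, or revealing and discarding residuals | None: the real mechanism is run |
| Origin of the average of $r$ | Likelihood ratio of a mixture over positions | One swap |
| Bound $\overline M_\alpha$ and cutoff $1/\gamma$ | Separate comparison with unshuffled reports | Same identity |

The third row is the delicate one. Anonymous (2026) states this step briefly and correctly, while Girgis et al. (2021) devote a section to proving the reduction. For a more refined decomposition, a published post-processing map later needed correction (see Su et al., 2026).

The remaining steps are a product over tokens, a generating function, and a tail integral. They appear in the definition of the accountant, and our treatment of them is the standard one.

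### 5.3 Tightness Analysis

Let $Q=P_{x'}$ be the target's law under $X'$. The proof uses the other users' laws $P_j$ only through $P_j\ge\gamma Q$, and given only this information it loses nothing. To see this, drop the common-support assumption and let each other user draw from $Q$ with probability $\gamma$ and otherwise report a new symbol $\perp$. The accepted reports are then exactly those different from $\perp$. Their average weight is a function of $Z$, so it equals $R$.

With other information, the swap can be applied without rejection sampling.

**Proposition 5.3** (Amplification without Overlap)**.** *Suppose the laws $P_x$ have common support and $M_2(x,\tilde x)\le1+v$ for all $x,\tilde x\in\mathcal X$. Then, even if $\gamma=0$,*

$$e^{L_2^{\rm shuf}}\le1+\frac{v(v+4)}{n+v+3}.$$

For example, let all $T$-bit strings be neighbors, and flip each bit independently with probability $1/(1+e^\eta)$, where $\eta=T^{-1/2}$. Then $1+v=(2\cosh\eta-1)^T\in[2,e]$, so the proposition gives $1+10/n$ for every $T$. In contrast, a component common to all output laws has mass at most $(2/(1+e^\eta))^T\le e^{-\sqrt T/2}$. When $n\ll e^{\sqrt T/2}$, a reduction based on such a component leaves the target alone with probability close to one. The swap therefore applies in a regime where those reductions give essentially no amplification.

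## 6 CONCLUSION

We proved the validity of the mechanism-aware shuffle accountant by reweighting one execution and swapping two of its reports. The argument (1) recovers the original bounds under the original hypotheses, (2) needs no auxiliary experiment or post-processing map, and (3) extends at order two to privatizers without overlap.

## A VALIDITY OF THE ACCOUNTANT

### A.1 The Swap Identity

Shuffling ignores the order of the users, so take $X=(x,x_2,\dots,x_n)$ and $X'=(x',x_2,\dots,x_n)$ with $x\sim x'$. Put $Q=P_{x'}$, $P_j=P_{x_j}$, and $r=P_x/Q$. The definition of $\gamma$ gives $P_j\ge\gamma Q$ and $r\le1/\gamma$.

Run the mechanism on $X'$, obtaining reports $Y=(Y_1,\dots,Y_n)$ and the shuffled batch $Z$. Accept report 1. Using fresh independent coins, accept each report $j\ge2$ with probability $\gamma Q(Y_j)/P_j(Y_j)$. Let $C$ be the set of accepted indices, and put

$$S=\frac1{|C|}\sum_{j\in C}r(Y_j).$$

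For $j\ge2$ we have $\Pr[Y_j=y,\ j\in C]=\gamma Q(y)$, and the users are independent. Hence $|C|-1\sim\mathrm{Binomial}(n-1,\gamma)$. Moreover, given $C$, the reports are independent and each accepted one has law $Q$.

**Lemma A.1** (Swap Identity)**.** *The ratio $R=\widetilde P_X(Z)/\widetilde P_{X'}(Z)$ satisfies*

$$R=\mathbb E[r(Y_1)\mid Z]=\mathbb E[S\mid Z].$$

*Proof.* Fix an event $O$. The probability $f(Y)=\Pr[Z\in O\mid Y,C]$ is a symmetric function of $Y$ alone. Given $C$, swapping $Y_1$ with an accepted $Y_j$ changes neither the law of $Y$ nor the value of $f(Y)$. Thus $\mathbb E[r(Y_1)f(Y)\mid C]=\mathbb E[r(Y_j)f(Y)\mid C]$ for every $j\in C$, and

$$\widetilde P_X(O)=\mathbb E[r(Y_1)\mathbf 1_{Z\in O}]=\mathbb E[S\,\mathbf 1_{Z\in O}].$$

The first equality holds because $rQ=P_x$. The second follows by averaging over $j\in C$ and then over $C$. Since $O$ is arbitrary, this is the claim. □

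### A.2 Proof of Theorem 5.1

*Proof.* **Local moments.** The cases $k=0,1$ are equalities, so let $k\ge2$. Fix a step $t$ and a history $h$ that can occur. Let $\rho=p_{x,t}(y\mid h)/p_{x',t}(y\mid h)$ with $y\sim p_{x',t}(\cdot\mid h)$. Common support gives $\mathbb E\rho=1$. We claim that $\mathbb E\rho^k\le A_{k,t}$.

For token replacement, this is the definition of $A_{k,t}$. For autoregressive generation, $\rho$ lies in an interval $[a,b]=[e^{-u},e^{B_t-u}]$, and $\mathbb E\rho=1$ forces $0\le u\le B_t$. If $B_t=0$, then $\rho=1$. Otherwise the convex function $s^k$ lies below its chord on $[a,b]$, so

$$\mathbb E\rho^k\le\frac{1-a}{b-a}\,b^k+\frac{b-1}{b-a}\,a^k\le\psi_k(B_t),$$

because the middle expression is the bracket in equation 2.

By equation 1, $r$ is the product of the $T$ stepwise ratios. Averaging out the tokens from last to first gives $M_k(x,x')=\mathbb E\,r(Y_1)^k\le\prod_tA_{k,t}=\overline M_k$.

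**Shuffled moments.** Lemma A.1 and Jensen's inequality give

$$R\le1/\gamma,\qquad \mathbb ER^\alpha\le\min\{\mathbb E\,r(Y_1)^\alpha,\ \mathbb ES^\alpha\}.$$

The first term of the minimum is at most $\overline M_\alpha$. Given $|C|=m$, the variable $mS$ is a sum of $m$ independent copies of the bounded variable $r(Y_1)$. Therefore

$$\mathbb E\big[S^\alpha\,\big|\,|C|=m\big]=\frac{\alpha!}{m^\alpha}[z^\alpha]\big(\mathbb Ee^{zr(Y_1)}\big)^m\le\frac{\alpha!}{m^\alpha}[z^\alpha]F_\alpha(z)^m,$$

since the coefficient of $z^k$ in $\mathbb Ee^{zr(Y_1)}$ lies in $[0,\overline M_k/k!]$. Averaging over $|C|$ gives $\mathbb ES^\alpha\le V_\alpha$. Hence $\log\mathbb ER^\alpha\le\overline L_\alpha^{\rm shuf}$, which also holds at $\alpha=1$ because $\mathbb ER=1$.

**DP conversion.** For any event $O$ and any $\epsilon\in[0,\log(1/\gamma)]$,

$$\widetilde P_X(O)-e^\epsilon\widetilde P_{X'}(O)\le\mathbb E(R-e^\epsilon)_+=\int_{e^\epsilon}^{1/\gamma}\Pr[R>s]\,ds\le\delta_{\rm int}(\epsilon),$$

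where the last step is Markov's inequality at each order $1\le\alpha\le\alpha_{\max}$. The function $\delta_{\rm int}$ is continuous and vanishes at $\log(1/\gamma)$, so $\delta_{\rm int}(\epsilon_{\rm int}(\delta))\le\delta$. The ordered pair $X\sim X'$ was arbitrary, so all three claims follow. □

### A.3 Proof of Corollary 5.2

*Proof.* The argument above requires of reports $2,\dots,n$ only that they be independent, with laws that are the same under both datasets and are at least $\gamma Q$. A pseudo report has law $\int P_{\tilde x}\,\Pi(d\tilde x)\ge\gamma Q$ under both datasets. □

## B AMPLIFICATION WITHOUT OVERLAP

*Proof of Proposition 5.3.* Keep the notation $Q,P_j,r,Y,Z,R$ of Appendix A.1. The identity $R=\mathbb E[r(Y_1)\mid Z]$ used only $rQ=P_x$, so it still holds. Put $d_j=r(Y_j)-1$ for all $j$, and $w_j=Q(Y_j)/P_j(Y_j)$ for $j\ge2$.

Reweighting by $w_j$ keeps the reports independent and gives both $Y_1$ and $Y_j$ the law $Q$. Swapping them shows that $\mathbb E[w_j(d_j-d_1)f(Y)]=0$ for every bounded symmetric $f$. Hence, for any constant $c$,

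$$R-1=\mathbb E[W\mid Z],\qquad W=d_1\Big(1-c\sum_{j\ge2}w_j\Big)+c\sum_{j\ge2}w_jd_j.$$

The variable $d_1$ has mean zero and variance at most $v$, and it is independent of $Y_2,\dots,Y_n$. In particular, the two terms of $W$ are orthogonal. Both $w_j$ and $P_x(Y_j)/P_j(Y_j)$ have mean one and variance at most $v$. Their difference $w_jd_j=P_x(Y_j)/P_j(Y_j)-w_j$ therefore has mean zero and variance at most $4v$. By Jensen's inequality and independence,

$$\mathbb ER^2-1=\mathbb E(R-1)^2\le\mathbb EW^2\le v\big[(1-c(n-1))^2+c^2(n-1)v\big]+4c^2(n-1)v.$$

At $c=1/(n+v+3)$, the right side equals $v(v+4)/(n+v+3)$. □
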